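# Full Conformal Prediction Is Query-Optimal Under Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the training data determine the distribution of the test input, the conformal method of Fannjiang et al. still gives valid confidence sets. It reruns the design algorithm for each of the $n$ training points and each candidate label in a set $\mathcal Y$. We show that this cost is optimal up to a constant factor among all valid methods that treat the design algorithm as a black box. There are instances on which full conformal prediction retains an arbitrarily small fraction of the labels, while every valid method using at most $cn|\mathcal Y|$ refits does essentially no better than ignoring the data. Held-out calibration data and a weaker coverage guarantee do not help. When likelihood ratios are at most $B$, we show that $\Theta(\min\{B,n\}|\mathcal Y|)$ evaluations of the ratio are necessary and sufficient. For continuous labels and no held-out data, no finite budget improves in the worst case on dividing the miscoverage level by $B$.

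## 1 The cost of uncertainty quantification under feedback

Suppose an engineer has measured the fitnesses of $n$ proteins and passed them to a design pipeline, which has proposed a new sequence. She wants a confidence set for its fitness. The method of Fannjiang et al. [1] tells her to give the new sequence a hypothetical label, swap it for one training point, and rerun the pipeline. She must do so for every training point and every hypothetical label. In the largest fluorescence experiment of [1], this would mean over 40,000 runs per designed protein, were it not for a shortcut special to ridge regression. Is there a much cheaper method that works for any pipeline?

Without feedback, there is: the jackknife+ and its weighted version need about $n$ fits, however many labels are possible [4, 5]. We show that with feedback there is not. Our lower bounds apply to every valid method, whether or not it computes conformal weights.

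### 1.1 Valid black-box methods

Let $\mathcal X$ be the input space, $P_X$ a known training input distribution, and $\mathcal Y\subseteq\mathbb R$ the label space. A *design*, $A$, maps each finite multiset $D$ of labeled points to a distribution $A(D)\ll P_X$. Its likelihood ratio is $v(x;D)=\frac{dA(D)}{dP_X}(x)$.

An *instance* is a pair $(A,P_{Y\mid X})$. It generates data under *feedback covariate shift* (FCS):
$$
Z_i=(X_i,Y_i)\overset{\text{i.i.d.}}{\sim}P_X\times P_{Y\mid X}\quad(i\le n),\qquad X_{\rm test}\sim A(Z_{1:n}),\qquad Y_{\rm test}\sim P_{Y\mid X_{\rm test}}.
$$

**Definition 1.** A *black-box method* receives $Z_1,\dots,Z_n$ and $X_{\rm test}$, queries the design, and outputs a set $\widehat C\subseteq\mathcal Y$. There are two kinds of query.

- A *refit* submits any multiset $D$, of any size, and receives the entire distribution $A(D)$.
- A *ratio query* submits a pair $(x,D)$ and receives $v(x;D)$.

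The method may be adaptive and randomized, and its other computation is unlimited. It is *valid at level $\beta$* for a class of designs if $\mathbb P(Y_{\rm test}\in\widehat C)\ge1-\beta$ for every design in the class and every $P_{Y\mid X}$.

All maps are assumed measurable. A refit is at least as informative as a ratio query. Note that a method can attain validity with $\mathbb E|\widehat C|=(1-\beta)|\mathcal Y|$ by ignoring the data and returning $\emptyset$ with probability $\beta$ and $\mathcal Y$ otherwise.

### 1.2 Our contributions

First, we show that order $n|\mathcal Y|$ refits can be necessary to improve on this trivial method, on instances where full conformal prediction gives small sets (Theorem 1). Second, we determine the number of ratio queries needed when $v\le B$, by a lower bound and a matching subsampling method (Theorems 2 and 3). Finally, for continuous labels, we show that every valid method with a finite budget must sometimes be as conservative as a worst-case correction that makes no queries (Theorem 4).

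### 1.3 Prior work

Conformal prediction [2] was extended to standard covariate shift in [3] and to FCS in [1]. Without feedback, its cost can be reduced by data splitting, leave-one-out fits [4, 5], or rounding the labels [6]. Under FCS, Prinster et al. propose weights based on leave-one-out fits, in a method called JAW-FCS [7], and truncated weights for multiple rounds of feedback [8]. We know of no earlier lower bound on the number of queries required by an arbitrary valid method under FCS.

The closest lower bounds are those of Kim and Barber [9] and Luo and Barber [10] for testing algorithmic stability. We borrow their black-box model, and their idea of altering an algorithm on data sets that the analyst is unlikely to try. The bound in [10] that involves $|\mathcal Y|$ applies while the total number of submitted points is below $|\mathcal Y|$. With a budget of order $n|\mathcal Y|$, a method can try every label many times, so it does reach the altered data sets. The main task in Theorem 1 is to keep the alteration hidden when this happens.

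Our proof explores a random hypergraph step by step, as in property testing [11], and compares likelihoods on good transcripts, as in cryptography [12]. The coverage argument in Theorem 3 is that of Harrison's importance-sampling p-values [13]. Worst-case corrections of the miscoverage level are studied in [14].

## 2 Query complexity under feedback covariate shift

### 2.1 The full conformal confidence set

Write $Z_{-i}=Z_{1:n}\setminus\{Z_i\}$. For a candidate label $y$, the weights of [1] are
$$
v_i(y)=v\big(X_i;Z_{-i}\cup\{(X_{\rm test},y)\}\big)\quad(i\le n),\qquad v_{n+1}(y)=v(X_{\rm test};Z_{1:n}).
$$
A score function compares each of the points $Z_1,\dots,Z_n,(X_{\rm test},y)$ with the multiset of the other $n$, giving scores $S_1(y),\dots,S_{n+1}(y)$. Let $t_i(y)=\mathbf 1\{S_i(y)\ge S_{n+1}(y)\}$. The full conformal set can be written as
$$
C_\alpha=\Big\{y\in\mathcal Y:\ \sum_{i=1}^{n+1}v_i(y)\,t_i(y)>\alpha\sum_{i=1}^{n+1}v_i(y)\Big\}.\tag{1}
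$$
Theorem 1 of [1] states that $C_\alpha$ is valid at level $\alpha$ for all designs and scores. Algorithm 1 of [1] computes it with $n|\mathcal Y|+1$ ratio queries.

In our lower bounds, $\mathcal X$ is finite, $P_X$ is uniform, and the score is a fixed function $s(y)$ of the label. The entire cost therefore comes from feedback. The instance is random, its distribution may be known to the method, and expectations include its draw.

### 2.2 A refit is needed for a constant fraction of all point–label pairs

Our main result is the following (see Appendix A1.2 for the proof).

**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$, and let $c=10^{-6}\alpha^2\varepsilon^3$ and $n_0=10^5/(\alpha\varepsilon)^2$. Let $n\ge n_0$, $3/\varepsilon\le|\mathcal Y|<\infty$, and $h\ge0$. There are an input space, a score, and a random instance with the following properties.*

*(a) $\mathbb E|C_\alpha|\le\varepsilon|\mathcal Y|$.*

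*(b) For every $\beta$, every method that is valid at level $\beta$ for all designs and makes at most $cn|\mathcal Y|$ refits satisfies*
$$\mathbb E|\widehat C|\ge(1-\beta-\varepsilon)|\mathcal Y|.$$
*This holds even if the method also receives $h$ held-out labeled points from the training distribution.*

By averaging, each such method has a fixed instance on which its expected size exceeds that of $C_\alpha$ by at least $(1-\beta-2\varepsilon)|\mathcal Y|$. Since $\beta$ is arbitrary, settling for coverage $1-2\alpha$ does not help. For fixed $\alpha$ and $\varepsilon$, the inputs can be binary sequences of length $O(\log(n|\mathcal Y|+h))$.

**Idea of the construction.** We compare a *neutral* design, which knows nothing about the fitness function, with a *biased* one. The biased design proposes an input with a rare label when its data are labeled correctly. When the trailing digits of any label are wrong, it acts neutrally. A valid method that cannot tell the two apart must retain the rare labels.

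Both designs choose from a list of about $2b$ inputs, namely those that complete the submitted inputs to an edge of a random hypergraph. After $X_{\rm test}$ is swapped for $X_i$, the list contains $X_i$. Hence about $n/(2b)$ of the weights in (1) are nonzero, which is enough when $b$ is a small multiple of $n$.

To detect bias, a method must see the design choose an input whose label it knows. However, it can find a list containing such an input only by submitting an input whose label it does not know. It guesses the trailing digits of that label with probability $O(1/|\mathcal Y|)$, and the known input is then chosen with probability $O(1/n)$. The proof shows that no adaptive strategy can separate these two searches.

### 2.3 Bounded likelihood ratios

The design in Theorem 1 typically proposes a single sequence, so its likelihood ratio is large. A product lower bound persists for designs that stay close to $P_X$. From here on, the method has no held-out data. With bounded ratios and enough such data, one can use split conformal prediction [1, 3].

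**Theorem 2.** *Let $\alpha,\varepsilon,c,n_0,n,\mathcal Y$ be as in Theorem 1, and let $B\ge n_0$. There are an input space, a score, and a random instance with $v\le B$ such that $\mathbb E|C_\alpha|\le\varepsilon|\mathcal Y|$ and the following holds. Every method that is valid at level $\beta$ for designs with $v\le B$, and makes at most $c\min\{B,n\}|\mathcal Y|$ ratio queries and at most $c|\mathcal Y|$ refits, satisfies $\mathbb E|\widehat C|\ge(1-\beta-\varepsilon)|\mathcal Y|$.*

**A matching method.** Fix $0<\delta<(1-\alpha)/2$ and $m\le n$. Draw a uniformly random $m$-subset $J$ of $\{1,\dots,n\}$, put $J^+=J\cup\{n+1\}$, and define
$$
C^{\rm sub}=\Big\{y:\ \sum_{i\in J^+}v_i(y)t_i(y)>(\alpha+\delta)\sum_{i\in J^+}v_i(y)+\delta(m+1)\Big\}.
$$
This set requires $m|\mathcal Y|+1$ ratio queries. The last term discards labels whose total weight is too small to be estimated from a subsample.

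**Theorem 3.** *For every design and score, $C^{\rm sub}$ is valid at level $\alpha+2\delta$. If $v\le B$ and $m\ge2B/\delta$, then conditionally on the data, each $y\notin C_\alpha$ belongs to $C^{\rm sub}$ with probability at most $B/(2\delta^2m)$.*

Take $m=\lceil 2B/(\delta^2\varepsilon)\rceil$, or use $C_\alpha$ itself if this exceeds $n$. The expected number of extra labels is then at most $\varepsilon|\mathcal Y|$. Thus, matching full conformal prediction to within small fixed tolerances in coverage and size takes $\Theta(\min\{B,n\}|\mathcal Y|)$ ratio queries.

### 2.4 Continuous labels

If $v\le B$, the joint law of the training and test data has density at most $B$ with respect to the i.i.d. law. Unweighted conformal prediction at level $\beta/B$ is therefore valid at level $\beta$, with no queries. The next result shows that no finite budget removes this factor of $B$. For a label distribution $\nu$ and score $s$, write
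$$\tau(y)=\nu\{y':s(y')\ge s(y)\}.$$

**Theorem 4.** *Let $\nu$ be an atomless distribution on $\mathcal Y=\mathbb R$, let $B>1$, and let $R$ be a set with $\nu(R)>1/B$. For all $n$, all $q<\infty$, and all $\varepsilon>0$, there is a random instance with $v\le B$ and the following properties. The labels of distinct inputs are i.i.d. from $\nu$, independently of the design, and:*

*(a) for every $\alpha$, every score $s$, and every $y$ with $\tau(y)<\alpha$,*
$$\mathbb P(y\in C_\alpha)\le\frac{4\alpha B}{n(\alpha-\tau(y))^2}+\varepsilon;$$

*(b) every method that is valid at level $\beta$ for designs with $v\le B$ and makes at most $q$ queries satisfies $\mathbb E\,\nu(\widehat C\mid R)\ge1-\beta-\varepsilon$.*

**Interval widths.** Take $s(y)=|y|$ and a tail set $R=\{|y|>u\}$ of mass just above $1/B$. For $n\gg B$, the full conformal set rarely includes a given label beyond the $(1-\alpha)$-quantile of $|Y|$. An interval $[-t,t]$ satisfying (b) must reach approximately the $(1-\beta/B)$-quantile. If $\mathbb P(|Y|>t)=t^{-a}$ and $\beta=\alpha$, these two quantiles differ by a factor of $B^{1/a}$.

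**Grids and leave-one-out weights.** Part (b) also bounds the worst-case coverage of any given shortcut. Let $B>4/\alpha$, and let the tail set have $\nu(R)=\alpha/4$. Suppose we evaluate (1) on a finite grid and include each label whose nearest grid point is accepted, as in the experiments of [1]. If the grid rounds $R$ into $\{\tau\le\alpha/2\}$, then (a) and (b) show that the worst-case coverage over designs with $v\le B$ is at most $16B/(\alpha n)$, however fine the grid.

Our design returns $P_X$ on data sets of size $n-1$, so all its leave-one-out likelihood ratios equal one. A method with a finite budget that then reduces, for large $n$, to the unweighted jackknife+ fails in the same way. A guarantee for weights of this kind, such as the one reported for JAW-FCS [7], therefore needs an assumption linking the designs fit to $n-1$ and to $n$ points.

## 3 Discussion

Refitting for every training point and candidate label is, up to a constant, the price of a guarantee that covers every design. A substantially faster method must use structure in the design, as the ridge and Gaussian process shortcuts of [1] do, or must return uninformative sets on some instances where full conformal prediction succeeds.

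These are worst-case results. The hard designs are highly sensitive to their data, and we make no claim that typical pipelines behave this way. We have not optimized the constants or their dependence on $\alpha$ and $\varepsilon$. One case also remains open: when $v\le B$ and $1\ll B\le n$, our results place the number of *refits* between order $|\mathcal Y|$ and order $B|\mathcal Y|$.

## A1 Proofs

### A1.1 Common ingredients

**Labels.** Fix a distribution $\nu$ on $\mathcal Y$ and a set $R$ with $\eta=\nu(R)>0$. Fix also a map $\ell:\mathcal Y\to\{1,\dots,k\}$ such that
$$\text{for }Y\sim\nu,\quad \ell(Y)\text{ is uniform and independent of }\mathbf 1\{Y\in R\}.\tag{2}$$
One can think of $\ell(y)$ as the trailing digits of $y$.

Let $\mathcal X=\{1,\dots,M\}$, with $P_X$ uniform. Draw $f(x)\sim\nu$ independently for all $x$, and let $P_{Y\mid X=x}$ be the point mass at $f(x)$. Put $T=\{x:f(x)\in R\}$. Throughout, $o(1)$ refers to $M\to\infty$ with all other parameters fixed. It is uniform over methods with the given budget, and over scores and candidate labels.

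**Keys.** A data set $D$ of $n$ points with distinct inputs has the *key* $d=\{(x,\ell(y)):(x,y)\in D\}$, whose set of inputs is denoted $I(d)$. Our designs depend on such a data set only through its key, and return $P_X$ on all other data sets.

A key is *genuine* if all its pairs have the form $(x,\ell(f(x)))$. Each set of $n$ inputs has exactly one genuine key. The training inputs are distinct with probability at least $1-n^2/M$. In that case we denote their set by $I_0$ and the training key, which is genuine, by $d_0$.

The following lemma will show that the full conformal set is small.

**Lemma 1.** *Fix $y$ with $\tau=\tau(y)<\alpha$. Suppose $Y_1,\dots,Y_n$ are i.i.d. from $\nu$, and $\xi_1,\dots,\xi_n$ are i.i.d. Bernoulli$(\pi)$ and independent of them. Suppose $v_{n+1}(y)=w>0$ and $v_i(y)=w\xi_i+e_i$ for $i\le n$, where $e_i\ge0$ and $\sum_ie_i\le w$. Then*
$$\mathbb P(y\in C_\alpha)\le\frac{4\alpha}{n\pi(\alpha-\tau)^2}.$$

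*Proof.* By (1), $y\in C_\alpha$ implies $\sum_{i\le n}v_i(y)(\alpha-t_i(y))<w$, and hence
$$W:=\sum_{i\le n}\xi_i(\alpha-t_i(y))<2.$$
The mean of $W$ is $\mu=n\pi(\alpha-\tau)$. Its variance is at most $n\pi(\alpha^2+\tau(1-2\alpha))\le n\pi\alpha$. If $\mu\ge4$, Chebyshev's inequality gives $\mathbb P(W<2)\le4n\pi\alpha/\mu^2$, as claimed. If $\mu<4$, the claimed bound exceeds one. ∎

**Finite label spaces.** For Theorems 1 and 2, put $K=|\mathcal Y|$ and $k=\lfloor\varepsilon K/3\rfloor\ge\varepsilon K/6$. Split the labels, in increasing order, into groups of size $k$, leaving fewer than $k$ over. Let $\mathcal Y_0$ be the first group and $R$ the union of the others. Let $\ell$ enumerate each group, with arbitrary values on the leftover labels. Set
$$\nu=(1-\alpha/2)\,\mathrm{Unif}(\mathcal Y_0)+(\alpha/2)\,\mathrm{Unif}(R),\qquad s(y)=|y-\min\mathcal Y|.$$
Then (2) holds with $\eta=\alpha/2$. Also, $\tau(y)\le\alpha/2$ outside $\mathcal Y_0$, and $|R|\ge(1-2\varepsilon/3)K$. Both theorems therefore follow once we show
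$$
\mathbb P(y\in C_\alpha)\le 2\varepsilon/3\ \text{ for all } y\notin\mathcal Y_0,\qquad \mathbb E\,\nu(\widehat C^{\,c}\mid R)\le\beta+\varepsilon/3.\tag{3}
$$

### A1.2 Proof of Theorem 1

Fix an integer $b\ge4$. Let the hypergraph $\mathcal F$ contain each $(n+1)$-subset of $\mathcal X$ independently with probability $p=2b/(M-n)$, independently of $f$. The *list* of an $n$-set $I$ is
$$N(I)=\{x\notin I:I\cup\{x\}\in\mathcal F\}.$$
Write $N_d=N(I(d))$, and call $d$ *regular* if $|N_d|\ge b$. Both designs below return $P_X$ on irregular keys. On a regular key, they return a point mass at some $a_d$, and these points are drawn independently given $(f,\mathcal F)$.

- In the neutral design $A_0$, the point $a_d$ is uniform on $N_d$.
- In the biased design $A_1$, the point $a_d$ is uniform on $N_d\cap T$ if $d$ is genuine and this set is nonempty. Otherwise it is uniform on $N_d$.

We write $\mathbb P_0,\mathbb E_0$ and $\mathbb P_1$ for the two experiments. The instance in the theorem is $(A_0,f)$.

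**Proposition 1.** *(a) If $\tau(y)<\alpha$, then*
$$\mathbb P_0(y\in C_\alpha)\le\frac{32\alpha b}{n(\alpha-\tau(y))^2}+\frac2b+o(1).$$
*(b) Every method with $h$ held-out points and at most $q$ refits satisfies*
$$\mathbb P_1(Y_{\rm test}\notin\widehat C)\ge\mathbb E_0\,\nu(\widehat C^{\,c}\mid R)-\frac{4(1+q/k)}{\eta b}-o(1).$$

*Proof of (a).* By Chebyshev's inequality, $d_0$ is irregular with probability at most $2/b$. Condition on distinct training inputs, on a list $N(I_0)$ of size at least $b$, and on $X_{\rm test}=a_{d_0}$.

Let $I_i=(I_0\setminus\{X_i\})\cup\{X_{\rm test}\}$. Since $I_0\cup\{X_{\rm test}\}\in\mathcal F$, we have $X_i\in N(I_i)$. The sets $I_i\cup\{x\}$ with $x\notin I_0\cup\{X_{\rm test}\}$ are distinct for distinct pairs $(i,x)$, and none contains $I_0$. The sizes $|N(I_i)|$ are thus i.i.d. with law $1+\mathrm{Bin}(M-n-1,p)$. Each has mean in $[2b,2b+1]$ and variance at most $2b$, so it lies in $[b,4b]$ with probability at least $1/2$.

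Let $\xi_i$ indicate that the key $d$ of $Z_{-i}\cup\{(X_{\rm test},y)\}$ is regular and $a_d=X_i$. These indicators are i.i.d. with mean at least $1/(8b)$, and are independent of the training labels. Moreover, $v_{n+1}(y)=M$ and $v_i(y)=M\xi_i+e_i$, where $e_i\in\{0,1\}$ indicates irregularity. Lemma 1 applies. ∎

*Proof of (b).* We count the generation of $X_{\rm test}$ as query zero, with key $d_0$. We ignore queries that have no key or repeat a key, since their answers are already determined in both experiments. Steps 1, 2, and 4 take place under $\mathbb P_0$.

*Step 1: Exploring the hypergraph.* An $n$-set $I$ is *opened* the first time a key with input set $I$ is queried. At that moment we examine all the sets $I\cup\{x\}$ and record $N(I)$. Call $x\in N(I)$ *fresh* if $I\cup\{x\}$ had not been examined before, and *old* otherwise.

Let $\Lambda$ be the set of training and held-out inputs. When $I$ is opened, a point is *seen* if it belongs to $\Lambda$, to $I$, or to a previously opened set or its list. A *collision* occurs if a fresh member of $N(I)$ is seen.

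Given the past, unexamined sets belong to $\mathcal F$ independently with probability $p$. The expected total number of fresh members is therefore at most $2b(q+1)$. Old members have already been seen, so a collision has probability at most
$$(q+1)\,p\,\big[h+(q+1)(n+2b)\big]=o(1).\tag{4}$$
In the absence of collisions, three facts hold.

1. The sets of fresh members of different lists are disjoint from each other and from $\Lambda$.
2. If $N(I)$ has an old member, then $I\not\subseteq\Lambda$.
3. Each list has at most one old member.

The first is immediate. For the second, an old member $x$ satisfies $I\cup\{x\}=I'\cup\{z\}$, where $I'\ne I$ was opened earlier and $z$ is fresh in $N(I')$. Then $z\in I\setminus\Lambda$.

For the third, suppose two previously found edges $F\ne F'$ contain $I$, with $F'$ found no earlier than $F$. Write $F'=I'\cup\{z\}$ as above. If $F$ was found before $I'$ was opened, then $z\notin F$ because $z$ was unseen. If it was found at the same time, then $F=I'\cup\{z'\}$ with $z'\ne z$, and again $z\notin F$. Hence $I=F\cap F'\subseteq I'$, which contradicts $I\ne I'$.

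*Step 2: Genuine keys rarely return old members.* Let the *record* consist of the labeled data, $X_{\rm test}$, the method's random seed, its queries and their answers, and the opened lists. Given the record, the values of $f$ outside $\Lambda$ are i.i.d. from $\nu$, because $A_0$ is independent of $f$.

Let $G_0$ be the event that the training inputs are distinct, $d_0$ is regular, and there is no collision. It is determined by the record, and $\mathbb P_0(G_0^c)\le2/b+o(1)$.

Let $Q$ be the set of genuine regular keys queried, including query zero. Let $Q'\subseteq Q$ consist of those whose list has an old member. On $G_0$, fact 2 implies that a key whose list has an old member is genuine with probability at most $1/k$, given the record. Thus
$$\mathbb E_0\big[|Q'|\,\mathbf 1_{G_0}\big]\le q/k.\tag{5}$$

Let $G\subseteq G_0$ be the event that, in addition, $a_d$ is fresh for every $d\in Q'$. Until a collision occurs, fact 3 implies that each newly queried regular key returns an old member with conditional probability at most $1/b$. Combining this with the factor $1/k$ gives $\mathbb P_0(G_0\setminus G)\le q/(kb)$. Hence
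$$\mathbb P_0(G^c)\le\frac2b+\frac q{kb}+o(1).\tag{6}$$

*Step 3: Change of measure.* Given $f$, $\mathcal F$, the labeled inputs, and the seed, the two experiments differ only in the laws of the points $a_d$ at genuine keys. The likelihood ratio of the interaction is $\prod_{d\in Q}\rho_d$, where
$$\rho_d=\frac{|N_d|\,\mathbf 1\{a_d\in T\}}{|N_d\cap T|}\ \text{ if }N_d\cap T\ne\emptyset,\qquad\rho_d=1\ \text{ otherwise}.$$
Therefore
$$\mathbb P_1(Y_{\rm test}\notin\widehat C)\ge\mathbb E_0\Big[\mathbf 1_G\,\mathbf 1\{f(X_{\rm test})\notin\widehat C\}\prod_{d\in Q}\rho_d\Big].\tag{7}$$

*Step 4: Averaging over the unknown labels.* Condition on the record and on $\ell\circ f$. This determines $G$, $Q$, $Q'$, and $\widehat C$. The labels outside $\Lambda$ remain independent, and by (2) each lies in $R$ with probability $\eta$.

Work on $G$, and let $F_d$ be the set of fresh members of $N_d$. Distinct genuine keys have distinct input sets. By fact 1, the sets $F_d$ for $d\in Q$ are therefore disjoint and avoid $\Lambda$. Each contains its point $a_d$.

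If $d\in Q\setminus Q'$, then $N_d=F_d$, and symmetry among its members shows that $\rho_d$ has conditional mean one. If $d\in Q'\cup\{d_0\}$, we use fact 3 to bound
$$\rho_d\ge\rho_d':=\frac{|N_d|\,\mathbf 1\{a_d\in T\}}{2+|T\cap(F_d\setminus\{a_d\})|}.$$
This variable depends only on the labels in $F_d$. By Jensen's inequality, its conditional mean is at least
$$\frac{\eta|N_d|}{2+\eta|N_d|}\ge1-\gamma,\qquad\gamma:=\frac2{2+\eta b}.$$
For $d=d_0$ we have $a_d=X_{\rm test}$. Multiplying $\rho'_{d_0}$ by the miscoverage indicator thus multiplies its conditional mean by
$$\phi=\nu\big(\widehat C^{\,c}\ \big|\ R\cap\{\ell=\ell(f(X_{\rm test}))\}\big).$$
After replacing $\rho_d$ by $\rho'_d$ on $Q'\cup\{d_0\}$, the factors in (7) belonging to different keys are conditionally independent. Using (5), we obtain
$$\mathbb P_1(Y_{\rm test}\notin\widehat C)\ge\mathbb E_0\big[\mathbf 1_G\,\phi\,(1-\gamma)^{1+|Q'|}\big]\ge\mathbb E_0[\mathbf 1_G\,\phi]-\gamma(1+q/k).$$

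Finally, on $G_0$ we have $X_{\rm test}\notin\Lambda$, so (2) gives $\mathbb E_0[\phi\mid\text{record}]=\nu(\widehat C^{\,c}\mid R)$. It follows that
$$\mathbb E_0[\mathbf 1_G\,\phi]\ge\mathbb E_0[\mathbf 1_{G_0}\phi]-\mathbb P_0(G_0\setminus G)\ge\mathbb E_0\,\nu(\widehat C^{\,c}\mid R)-\mathbb P_0(G^c).$$
Substituting (6) and $\gamma\le2/(\eta b)$ proves (b). ∎

**Completing the proof of Theorem 1.** Take $b=\lfloor\alpha\varepsilon n/400\rfloor$. Since $n\ge n_0$, we have $b\ge\alpha\varepsilon n/800\ge64/(\alpha\varepsilon)$. For $y\notin\mathcal Y_0$, part (a) gives
$$\mathbb P_0(y\in C_\alpha)\le\frac{128b}{\alpha n}+\frac2b+o(1)\le0.32\varepsilon+\frac{\varepsilon}{32}+o(1).$$
Every realization of $(A_1,f)$ is an instance, so a valid method has $\mathbb P_1(Y_{\rm test}\notin\widehat C)\le\beta$. The budget satisfies $q\le cnK\le\alpha\varepsilon bk/64$. The error term in part (b) is then at most $\varepsilon/8+\varepsilon/8+o(1)$.

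Thus (3) holds for large $M$. The $o(1)$ terms are $n^2/M$ and (4), so $M$ can be a power of two that is polynomial in $n$, $K$, and $h$. ∎

### A1.3 Proofs of Theorems 2 and 4

Assume $\eta>1/B$, and put $M_B=\lceil M/B\rceil$ and $\theta=(\eta+1/B)/2$. Take $M$ large enough that $M_B\le\theta M\le M-n$.

For each key $d$, independently draw a uniform $M_B$-subset $U_d$ of $\mathcal X\setminus I(d)$. For each $n$-set $I$ with $|T\setminus I|\ge\theta M$, independently draw a uniform $M_B$-subset $U'_I$ of $T\setminus I$. For all other $I$, set $U'_I=\emptyset$.

- The neutral design $A_0$ returns $\mathrm{Unif}(U_d)$.
- The biased design $A_1$ returns $\mathrm{Unif}(U'_{I(d)})$ if $d$ is genuine and this set is nonempty. Otherwise it agrees with $A_0$.

Both designs satisfy $v\le B$.

**Proposition 2.** *(a) If $\tau(y)<\alpha$, then*
$$\mathbb P_0(y\in C_\alpha)\le\frac{4\alpha B}{n(\alpha-\tau(y))^2}+o(1).$$
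*(b) Every method with at most $q_1$ refits and $q_2$ ratio queries satisfies*
$$\mathbb P_1(Y_{\rm test}\notin\widehat C)\ge\mathbb E_0\,\nu(\widehat C^{\,c}\mid R)-\frac{q_1}k-\frac{3q_2}{\eta Bk}-o(1).$$

*Proof.* We condition on distinct training inputs, at a cost of $o(1)$.

(a) Since $X_{\rm test}\notin I_0$, the data sets $Z_{-i}\cup\{(X_{\rm test},y)\}$ have distinct keys, all different from $d_0$. The $i$th does not contain the input $X_i$. Lemma 1 applies with $w=M/M_B$, $e_i=0$, and $\pi=M_B/(M-n)\ge1/B$.

(b) Consider a hybrid experiment that uses $A_1$ at the key $d_0$, including to draw $X_{\rm test}$, and uses $A_0$ at all other keys. By symmetry, the support at $d_0$ is a uniform $M_B$-subset of $\mathcal X\setminus I_0$. It is independent of the training labels and of $(U_d)_{d\ne d_0}$. Everything the method observes therefore has the same law as under $\mathbb P_0$.

In the hybrid, these observations depend on $f$ only through the training labels and $T$. Since $\theta<\eta$, we have $U'_{I_0}\ne\emptyset$ with probability $1-o(1)$. On that event, given the observations and $T$, the test label has law $\nu(\cdot\mid R)$. The hybrid's miscoverage is thus at least $\mathbb E_0\,\nu(\widehat C^{\,c}\mid R)-o(1)$.

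Now run the hybrid and biased experiments with the same randomness. Their first disagreement must occur at a genuine key $d\ne d_0$, which forces $I(d)\ne I_0$. It must occur either at a refit, or at a ratio query with $x\in U_d\cup U'_{I(d)}$ such that $d$ has not been refit and $(x,d)$ has not been queried before.

We bound the probabilities of these events in the hybrid. For a ratio query that is new in this sense and has $I(d)\ne I_0$,
$$\mathbb P\big(x\in U_d\cup U'_{I(d)}\mid\text{past observations}\big)\le\frac{M_B}{M-n-q_2}+\frac{M_B}{\theta M}\le\frac3{\eta B}+o(1).$$
Next, condition on all the observations, on $T$, and on all the sets $U_d$ and $U'_I$. By (2), the values $\ell(f(x))$ outside $I_0$ remain independent and uniform. Each queried key with $I(d)\ne I_0$ is therefore genuine with probability at most $1/k$. A union bound shows that the experiments disagree with probability at most $q_1/k+3q_2/(\eta Bk)+o(1)$. ∎

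**Proof of Theorem 2.** Apply Proposition 2 with $B$ replaced by $B'=\min\{B,\alpha\varepsilon n/50\}$. We have $B'>2/\alpha$ and $B'\ge(\alpha\varepsilon/50)\min\{B,n\}$. For $y\notin\mathcal Y_0$, part (a) gives the bound $16B'/(\alpha n)+o(1)\le0.32\varepsilon+o(1)$. The error term in part (b) is at most
$$\frac{6c}\varepsilon+\frac{1800c}{\alpha^2\varepsilon^2}+o(1)\le\frac\varepsilon4+o(1).$$
Validity on every realization of $(A_1,f)$ now gives (3) for large $M$. ∎

**Proof of Theorem 4.** Since $\nu$ is atomless, we can partition each of $R$ and $R^c$ into $k$ measurable cells of equal mass. Letting $\ell$ be the index of the cell gives (2). Because $\eta B>1$, the error term in Proposition 2(b) is at most $3q/k+o(1)$. Choose $k>6q/\varepsilon$, and then choose $M$ large. Both claims follow from Proposition 2 and validity on every realization of $(A_1,f)$. ∎

### A1.4 Proof of Theorem 3

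*Coverage.* Condition on $J$, and write $Z_{n+1}=(X_{\rm test},Y_{\rm test})$. Let $V_j$ and $S_j$ be the likelihood ratio and score of $Z_j$ relative to the other $n$ points. The FCS law has density $V_{n+1}$ with respect to the law under which all $n+1$ points are i.i.d. Let $\mathbb E_*$ denote expectation under the latter, so that $\mathbb E_*V_j=1$ for all $j$.

Call $j\in J^+$ *extreme* if
$$\sum_{i\in J^+}V_i\,\mathbf 1\{S_i\ge S_j\}\le H:=(\alpha+\delta)\sum_{i\in J^+}V_i+\delta(m+1).$$
Applying this inequality to an extreme index of smallest score shows that the extreme indices have total weight at most $H$. By exchangeability of the points in $J^+$ under $\mathbb E_*$,
$$\mathbb P(Y_{\rm test}\notin C^{\rm sub})=\mathbb E_*\big[V_{n+1}\mathbf 1\{n+1\text{ is extreme}\}\big]\le\frac{\mathbb E_*H}{m+1}=\alpha+2\delta.$$

*Size.* Fix the data and a label $y\notin C_\alpha$, and suppress $y$ from the notation. Since $t_{n+1}=1$, (1) gives $\sum_{i\le n}v_i(t_i-\alpha)\le0$. Put
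$$\bar v=\frac1n\sum_{i\le n}v_i,\qquad W=\sum_{i\in J}v_i(t_i-\alpha-\delta).$$
Under sampling without replacement, $\mathbb EW\le-\delta m\bar v$ and $\mathrm{Var}(W)\le mB\bar v$. The event $y\in C^{\rm sub}$ requires $W>\delta(m+1)-B\ge\delta m/2$. By Chebyshev's inequality and $(\bar v+1/2)^2\ge2\bar v$, its probability is at most
$$\frac{mB\bar v}{\delta^2m^2(\bar v+1/2)^2}\le\frac B{2\delta^2m}.\qquad∎$$
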